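\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,mathtools,dsfont,geometry,hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Sph}{\mathbb{S}^{n-1}}
\newcommand{\one}{\mathds{1}}
\newcommand{\Err}{\mathcal{E}}
\newcommand{\Var}{\mathcal{V}}
\numberwithin{equation}{section}

\title{Sharp dictionary approximation rates\\ for high-dimensional classification functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
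Neural networks with two hidden layers approximate classification functions with an $RBV^2$ decision boundary without the curse of dimensionality. We ask whether some dictionary, in the tradition of curvelets, bandelets and surflets, can do the same. For boundaries of dimension $n\ge2$, we prove that the smallest squared $L^2$ error of stable $M$-term expansions, over all dictionaries with $2^K$ elements, is $M^{-2/n}K^{-(n+3)/(2n)}$ up to logarithmic factors. Without any stability assumption, we also determine the smallest $\ell^1$ norm of coefficients that achieves a given accuracy. Hence every frame expansion, and every stable expansion with polynomial-depth search, suffers from the curse of dimensionality on a class where neural networks do not. The upper and the lower bounds both rest on the uniform sparsification of shallow networks. We obtain the corresponding sharp rates for Barron boundaries as well.
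\end{abstract}

\section{Introduction}

Neural networks (NNs) are not the only tool for representing functions that jump across a hypersurface. The older approach fixes a \emph{dictionary} $(\varphi_i)_{i\in\N}$ and approximates each function by a linear combination of $M$ of its elements. To exclude trivial answers, such as a dense sequence, the elements must be chosen among the first $\pi(M)$ for some polynomial $\pi$. This is called \emph{polynomial-depth search}. Donoho \cite{donoho2001} posed the problem of finding, for a given class of images, the best rate that any dictionary can reach, together with a dictionary that reaches it.

The model case is a class of \emph{horizon functions}
\[
h_f(x,y)=\one_{y\le f(x)},\qquad (x,y)\in[0,1]^n\times[0,1].
\]
When $f$ ranges over a H\"older ball, the problem is solved. The metric entropy of the class limits the rate, and wedgelets, curvelets or surflets attain this limit up to logarithms \cite{donoho1999,candes2004,surflets}. NNs attain it too \cite{pv2018}. More generally, NNs approximate at least as well as every affine system \cite{bgkp}.

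H\"older classes of fixed order are subject to the curse of dimensionality. It disappears if $f$ is a Barron function \cite{cpv} or an $RBV^2$ function \cite{lpfl}. In the latter work, Lerma-Pineda, Petersen, Frieder and Lukasiewicz use Matou\v{s}ek's theorem on zonoids \cite{matousek1996} to approximate $f$ uniformly by a small shallow NN with bounded weights. One more layer then reproduces $h_f$ outside a thin tube.

For these classes Donoho's problem has, to our knowledge, remained open. It contains the converse of the comparison in \cite{bgkp}: can a well-designed dictionary match the NNs? For the boundary functions $f$ themselves it can, since single neurons with rounded weights form such a dictionary. We show that for the classifiers $h_f$ no stable dictionary can, and we determine what dictionaries achieve instead.

\subsection{Our contribution}

Throughout, $n\ge2$ is the dimension of the decision boundary, $H$ is the set of all $h_f$ with $\|f\|_{RBV^2}\le1$, and
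\[
\gamma\coloneqq\frac{n+3}{2n}.
\]
A \emph{$K$-bit dictionary} is a set of at most $2^K$ unit vectors of $L^2$ or, more generally, a union of at most $2^K$ Bessel families with bound one. An expansion approximating $h$ is \emph{stable} if the $\ell^2$ norm of its coefficients is at most $B\|h\|_{L^2}$, for a fixed $B\ge1$. Section~\ref{sec:dict} contains the formal definitions.

\paragraph*{Sparse approximation of horizon functions:}
Let $\Err(M,K)$ be the worst-case squared $L^2$ error on $H$ of stable $M$-term expansions in the best $K$-bit dictionary.

\begin{theorem}\label{thm:sparse}
There is $C>0$ such that, for all $M\in\N$ and $K\ge C\log(2M)$,
\[
\frac{M^{-2/n}K^{-\gamma}}{\log^{C}(2MK)}\lesssim \Err(M,K)\lesssim M^{-2/n}K^{-\gamma}\log^{C}(2MK).
\]
The lower bound holds for all $K\ge1$.
\end{theorem}

Thus the dimension-independent part of the rate comes only from the number of bits \emph{per element}. Adding terms improves the error at the slow rate $M^{-2/n}$.

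\paragraph*{Size of the coefficients:}
The second result assumes neither sparsity nor stability. Let $\Var(\epsilon,K)$ be the $\ell^1$ norm of coefficients that the best $K$-bit dictionary needs to reach squared error $\epsilon$ on $H$.

\begin{theorem}\label{thm:l1}
There is $C>0$ such that, for all $0<\epsilon\le1/4$ and $K\ge C\log(1/\epsilon)$,
\[
\frac{1+\epsilon^{-\frac{n-2}{4}}K^{-\frac{n+3}{8}}}{\log^C(1/\epsilon)}\lesssim\Var(\epsilon,K)\lesssim\Bigl(1+\epsilon^{-\frac{n-2}{4}}K^{-\frac{n+3}{8}}\Bigr)\log^C(K/\epsilon).
\]
The lower bound holds for all $K\ge1$.
\end{theorem}

\paragraph*{Neural networks versus dictionaries:}
Polynomial-depth search corresponds to $K=\mathcal O(\log M)$, which leads to the following separation.

\begin{corollary}\label{cor:sep}
Consider the worst-case squared $L^2$ error on $H$ as $M\to\infty$. Let $\pi$ be any polynomial and $(\varphi_i)_{i\in\N}$ any bounded sequence in $L^2$.
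\begin{enumerate}
\item ReLU NNs with two hidden layers and $\mathcal O(M)$ weights of $\mathcal O(\log M)$ bits each achieve the error $\mathcal O(M^{-\gamma})$.
\item Stable $M$-term expansions in $\varphi_1,\dots,\varphi_{\pi(M)}$ have error at least $M^{-2/n-o(1)}$. For a frame, this holds without a restriction on the search depth. For suitable $(\varphi_i)$ and $\pi$, the error is $\mathcal O(M^{-2/n})$.
\item Let $n\ge3$ and $\beta\ge0$. Then $M$-term expansions in $\varphi_1,\dots,\varphi_{\pi(M)}$ with coefficients of size $\mathcal O(M^\beta)$, stable or not, have error at least $M^{-4(1+\beta)/(n-2)-o(1)}$.
\end{enumerate}
\end{corollary}

We have $\gamma>\max\{1/2,2/n\}$ for all $n\ge2$. For planar images, $n=1$, the exponents $\gamma$ and $2/n$ coincide. The degree of $\pi$ may depend on $n$ in any way. The case $\beta=0$ of the third statement is the effective $M$-term approximation of \cite{bgkp} for bounded systems, and it gives a strict separation from NNs for $n\ge8$. Theorem~\ref{thm:barron} gives the sharp rates for Barron boundaries.

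The upper bounds follow by applying the construction of \cite{lpfl} on small cubes. The lower bounds take four steps.
\begin{enumerate}
\item We take the boundary to be a rescaled random shallow NN $F$, made of thin strips along random hyperplanes.
\item A Fourier coefficient of the horizon function in the variable $y$ contains the phase $e^{itF}$.
\item We show that the values of this phase on a grid satisfy Khintchine's inequality up to a high moment, although $F$ may have far fewer parameters than the grid has points. The obstruction is the set of integer vectors that most strips fail to detect. Such a vector is close to a shallow NN of small norm, so uniform sparsification shows that there are few of them.
\item A union bound shows that the phase is almost orthogonal to the whole dictionary.
\end{enumerate}

We do not treat redundant dictionaries with completely unrestricted coefficients. There, a bound beyond the entropy bound would be a lower bound for static linear data structures, of a kind related to open problems on matrix rigidity \cite{dgw}.

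\subsection{Related work}

\paragraph*{Dictionaries for discontinuous functions:}
Besides the systems named above, shearlets in three dimensions \cite{kll} and bandelets \cite{bandelets} are nearly optimal for H\"older boundaries. The lower bounds valid for arbitrary dictionaries \cite{donoho2001,bgkp,epgb} count the bits of an expansion. They apply to NNs as well and therefore cannot separate the two. On $H$, they give only the rate $M^{-\gamma}$, which corresponds to the entropy of the $RBV^2$ ball \cite{siegelxu}. Corollary~\ref{cor:sep} replaces it by the sharp rate $M^{-2/n}$ for stable expansions.

\paragraph*{Advantages of neural networks:}
Known separations concern linear methods \cite{barron,siegelxu,parhi}, wavelet and curvelet estimators \cite{imaizumi}, or the particular dictionary of ridge functions \cite{eldan,safran}. Our dictionary may be designed for the class. For oscillatory textures and Weierstrass functions, deep NNs outperform all known methods \cite{epgb}, but no lower bound for all dictionaries is given there. Mao and Xu \cite{maoxu} recently argued that apparent advantages of NNs can be offset when bits are counted instead of parameters. The advantage in Corollary~\ref{cor:sep} persists in that accounting.

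\paragraph*{Tools:}
Uniform sparsification goes back to Matou\v{s}ek \cite{matousek1995,matousek1996}. It was brought to NNs in \cite{bach,msx,parhi,lpfl}, and we use Siegel's version \cite{siegel}. Bounding $\ell^1$ norms by correlations with a test function is standard \cite{ksh}. K\r{u}rkov\'a and Sanguineti \cite{ks} combined it with a union bound for functions with independent random values; our task is to reproduce this behavior inside a class of much smaller entropy. Moment bounds under limited independence appear in \cite{sss}. Counting exceptional integer vectors instead of describing them is an idea from inverse Littlewood--Offord theory \cite{fjls}.

\subsection{Structure of the paper}
Section~\ref{sec:dict} defines dictionaries and the two quantities that we estimate. Section~\ref{sec:rbv} recalls $RBV^2$ and proves a local approximation result. The upper bounds are proved in Section~\ref{sec:upper}, and the lower bounds and Corollary~\ref{cor:sep} in Section~\ref{sec:lower}. Section~\ref{sec:barron} treats Barron boundaries.

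\section{Dictionaries}\label{sec:dict}

Let $Q=[0,1]^n$ and $\Omega=Q\times[0,1]$. For functions, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2(\Omega)$. For measures, $\|\cdot\|$ is the total variation. The constants $c,C$ and those implied by $\lesssim$ depend only on $n$ and on a fixed number $B\ge1$.

\begin{definition}
A countable family $(\varphi_i)$ of real functions in $L^2(\Omega)$ is a \emph{Bessel family} if $\sum_i|\langle g,\varphi_i\rangle|^2\le\|g\|^2$ for all $g\in L^2(\Omega)$. A \emph{$K$-bit dictionary} is a union $\Phi$ of at most $2^K$ Bessel families.
\end{definition}

A single unit vector, an orthonormal basis and a suitably scaled frame are Bessel families. Every element of a Bessel family has norm at most one. The defining inequality extends to complex $g$ by taking real and imaginary parts.

\begin{definition}
With outer infima over all $K$-bit dictionaries $\Phi$, and inner infima over finite expansions with $\varphi_i\in\Phi$ and $c_i\in\R$, we set
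\begin{align*}
\Err(M,K)&\coloneqq\inf_\Phi\,\sup_{h\in H}\,\inf\Bigl\{\bigl\|h-\textstyle\sum_{i=1}^Mc_i\varphi_i\bigr\|^2:\ \sum_{i=1}^Mc_i^2\le B^2\|h\|^2\Bigr\},\\
\Var(\epsilon,K)&\coloneqq\inf_\Phi\,\sup_{h\in H}\,\inf\Bigl\{\textstyle\sum_i|c_i|:\ \bigl\|h-\sum_ic_i\varphi_i\bigr\|^2\le\epsilon\Bigr\}.
\end{align*}
An expansion satisfying the constraint in the first line is called \emph{stable}.
\end{definition}

\begin{remark}
The usual methods are stable. The projection of $h$ onto $M$ orthonormal elements is stable with $B=1$, however these are selected. This covers best-basis methods and adaptive partitions. Any $M$ terms of a frame expansion are stable, with $B$ determined by the dual frame. The same holds for the best approximation by $M$ elements of a Riesz basis.
\end{remark}

\section{Approximation of \texorpdfstring{$RBV^2$}{RBV2} functions}\label{sec:rbv}

\subsection{The set of \texorpdfstring{$RBV^2$}{RBV2} functions}

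Let $\varrho(s)=\max\{0,s\}$. We define $RBV^2$ through its integral representation. This is equivalent to the definition through the Radon transform \cite{parhi}, and an equivalent norm changes only the constants below.

\begin{definition}
For $f\colon Q\to\R$, the norm $\|f\|_{RBV^2}$ is the infimum of $|a_0|+|a|+\|\mu\|$ over all representations
\begin{equation}\label{eq:rep}
f(x)=a_0+a^\top x+\int_{\Sph\times[-\sqrt n,\sqrt n]}\varrho(w^\top x-b)\,d\mu(w,b),\qquad x\in Q.
\end{equation}
We set $H\coloneqq\{h_f:\|f\|_{RBV^2}\le1\}$, where $h_f(x,y)=\one_{y\le f(x)}$ on $\Omega$.
\end{definition}

Write $\varrho_1=\varrho$ and $\varrho_0=\one_{[0,\infty)}$. We use the next lemma with $j=1$ for the upper bounds and with $j=0$ for the lower bounds.

\begin{lemma}[{\cite[Theorem 2]{siegel}}]\label{lem:sparse}
Let $j\in\{0,1\}$, let $U\subset\R^n$ be a closed ball of radius $r$, and let $\mu$ be a finite signed measure on the set of $(w,b)\in\Sph\times\R$ for which $\{w^\top x=b\}$ meets $U$. For every integer $N\ge0$, there is a signed measure $\mu_N$, supported on at most $N$ points of this set, with $\|\mu_N\|\le\|\mu\|$ and
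\[
\sup_{x\in U}\Bigl|\int\varrho_j(w^\top x-b)\,d(\mu-\mu_N)(w,b)\Bigr|\lesssim r^j\|\mu\|(N+1)^{-\frac12-\frac{2j+1}{2n}}.
\]
\end{lemma}

The cited theorem is the case of the unit ball, $N\ge1$, and probability measures $\mu$ and $\mu_N$. The version above follows by rescaling and by giving $\lfloor N/2\rfloor$ points to each part of the Jordan decomposition. For $N\le1$, take $\mu_N=0$.

\subsection{Local approximation by neural networks}

For $\ell\in\{1,\frac12,\frac14,\dots\}$, let $\mathcal P_\ell$ be the partition of $Q$ into $\ell^{-n}$ cubes of side $\ell$.

\begin{proposition}\label{prop:local}
For all such $\ell$ and all $N\in\N$, there is a set $\mathcal N_{\ell,N}$ of shallow ReLU NNs with $\mathcal O(N)$ weights of $\mathcal O(\log(2N/\ell))$ bits each, so that
\[
\log|\mathcal N_{\ell,N}|\lesssim N\log(2N/\ell),
\]
with the following property. If $\|f\|_{RBV^2}\le1$, then there are $f_P\in\mathcal N_{\ell,N}$, $P\in\mathcal P_\ell$, with
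\begin{equation}\label{eq:local}
\sum_{P\in\mathcal P_\ell}\ell^n\,\|f-f_P\|_{L^\infty(P)}\lesssim\ell^2N^{-\gamma}.
\end{equation}
\end{proposition}

\begin{proof}
Choose \eqref{eq:rep} with $|a_0|+|a|+\|\mu\|\le2$. Let $U_P$ be the ball circumscribed about $P$, and let $V_P$ be the $|\mu|$-measure of the hyperplanes that meet $U_P$. Each hyperplane meets $\mathcal O(\ell^{1-n})$ of these balls, so $\sum_PV_P\lesssim\ell^{1-n}$.

On $U_P$, the hyperplanes that miss $U_P$ contribute an affine function with bounded coefficients. Apply Lemma~\ref{lem:sparse} to the others. This gives an NN with $\mathcal O(N)$ weights, all bounded by a constant, whose error on $P$ is $\mathcal O(\ell V_PN^{-\gamma})$. Rounding the weights to multiples of $\ell^2N^{-3}$ adds an error $\mathcal O(\ell^2N^{-2})$. Let $\mathcal N_{\ell,N}$ consist of all such rounded NNs. Since $\gamma\le2$, summing over $P$ gives \eqref{eq:local}.
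\end{proof}

\section{Upper bounds on approximating horizon functions}\label{sec:upper}

For $h=h_f\in H$, take $f_P$ from Proposition~\ref{prop:local} and define $h^{\ell}\coloneqq\sum_{P\in\mathcal P_\ell}\one_{P\times[0,1]}h_{f_P}$. Above $P$, the functions $h$ and $h^\ell$ differ only between the graphs of $f$ and $f_P$. Therefore
\begin{equation}\label{eq:tube}
\|h-h^\ell\|^2\le C_0\,\ell^2N^{-\gamma}.
\end{equation}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:sparse}]
Choose $\ell$ with $\ell^{-n}\le M<(2/\ell)^n$. Let $\Phi$ consist of the nonzero functions $\one_{P\times[0,1]}h_g$ with $P\in\mathcal P_\ell$ and $g\in\mathcal N_{\ell,N}$, normalized in $L^2$. For $N=\lfloor cK/\log(2MK)\rfloor$ with $c$ small, we have $|\Phi|\le2^K$. The assumption on $K$ ensures $N\ge1$. The function $h^\ell$ lies in the span of at most $M$ orthonormal elements of $\Phi$. The projection of $h$ onto this span is stable, and \eqref{eq:tube} bounds its error.
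\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:l1}]
Let $N=\lfloor cK/\log(K/\epsilon)\rfloor\ge1$ and $\ell_j=2^{-j}$. Let $J\ge0$ be minimal with $C_0\ell_J^2N^{-\gamma}\le\epsilon$, so that $J\lesssim\log(1/\epsilon)$. We approximate $h$ by
\[
h^{\ell_J}=h^{\ell_0}+\sum_{j=1}^J\sum_{P\in\mathcal P_{\ell_j}}\one_{P\times[0,1]}\bigl(h^{\ell_j}-h^{\ell_{j-1}}\bigr).
\]
Each summand is determined by a cube and at most two rounded NNs. For $c$ small, the possible nonzero summands, normalized in $L^2$, form a set of at most $2^K$ elements. At level $j$ there are $2^{jn}$ summands with disjoint supports. By the Cauchy--Schwarz inequality and \eqref{eq:tube}, the sum of their norms is $\mathcal O(2^{j(n-2)/2}N^{-\gamma/2})$. If $J\ge1$, then $4^J\lesssim N^{-\gamma}/\epsilon$. The coefficients thus have $\ell^1$ norm at most
\[
1+CJ\bigl(N^{-\gamma}/\epsilon\bigr)^{\frac{n-2}4}N^{-\gamma/2}=1+CJ\,\epsilon^{-\frac{n-2}4}N^{-\frac{n+3}8}.\qedhere
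\]
\end{proof}

\section{Lower bounds on approximating horizon functions}\label{sec:lower}

For an integer $R\ge2$, we write
\[
Z\coloneqq\{0,\dots,R-1\}^n,\qquad D\coloneqq R^n,\qquad L\coloneqq\log D>1.
\]
Both lower bounds follow from the next statement.

\begin{proposition}\label{prop:hard}
There are $c_0,c_1,C_1>0$ with the following property. Let $R\ge2$ and $K\ge1$, let $\Phi$ be a $K$-bit dictionary, and put
\[
\delta\coloneqq c_0R^{-2}K^{-\frac{n-1}{2n}}L^{-4}.
\]
Then there is $h\in H$ with $\|h\|^2\lesssim\delta$ such that, for all finitely many $\varphi_i\in\Phi$ and $\alpha_i\in\R$,
\begin{equation}\label{eq:hard}
\Bigl\|h-\sum_i\alpha_i\varphi_i\Bigr\|\ge c_1\sqrt{\frac{\delta}{L^{n+2}}}-C_1\sqrt{\frac{KL}{D}}\,\sum_i|\alpha_i|.
\end{equation}
\end{proposition}

We first construct a random boundary and prove a moment bound for it.

\subsection{A random decision boundary}

Let $\nu$ be the product of the uniform probability measure on $\Sph$ and the Lebesgue measure on $\R$. For a profile $\psi\colon\R\to\R$ and $\theta=(w,b)$, write $\psi_\theta(u)\coloneqq\psi(w^\top u-b)$. Define $A\colon\R^Z\to L^2(\nu)$ by
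\[
(Am)(\theta)\coloneqq\sum_{z\in Z}m_z\psi_\theta(z),\qquad\text{so that}\qquad (A^*g)_z=\int g(\theta)\psi_\theta(z)\,d\nu(\theta).
\]

\begin{lemma}\label{lem:profile}
There is $\psi\in C_c^\infty((-1,1))$ with $\int\psi^2=1$, depending only on $n$, such that $\Sigma\coloneqq A^*A$ differs from the identity by at most $1/2$ in the operator norms of $\ell^2(Z)$ and $\ell^\infty(Z)$.
\end{lemma}

\begin{proof}
Let $\chi\in C_c^\infty((-1,1))$ be the $n$-th derivative of a bump function, normalized so that $\int\chi^2=1$. Its autocorrelation $\Psi$ is supported in $[-2,2]$, and the moments of $\Psi$ of order less than $n$ vanish. Let $\kappa(u)$ be the mean of $\Psi(w^\top u)$ over $w\in\Sph$, so that $\kappa(0)=1$. The density $q$ of the first coordinate of $w$ is smooth on $[-1/2,1/2]$. For $|u|\ge4$, Taylor's formula for $q$ gives
\[
|\kappa(u)|=\frac1{|u|}\Bigl|\int\Psi(s)\,q(s/|u|)\,ds\Bigr|\lesssim|u|^{-n-1}.
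\]
For $\psi(s)=\sqrt{r}\,\chi(rs)$, the entries of $\Sigma$ are $\kappa(r(z-z'))$. If $r$ is a large constant, the absolute values of the off-diagonal entries sum to at most $1/2$ in every row and column. Both bounds follow.
\end{proof}

Fix this $\psi$ and an even integer $p\ge2$. With a large constant $C_2$, put
\begin{equation}\label{eq:par}
t\coloneqq\lceil2L\rceil,\qquad\Lambda\coloneqq C_2L^4p^{\frac{n-1}n},\qquad k\coloneqq t^2\Lambda.
\end{equation}
Let $(\theta_j)$ be a Poisson process with intensity $k\nu$, and let $(X_j)$ be independent standard Gaussian marks. Our random function is the locally finite sum
\[
F(u)\coloneqq k^{-1/2}\sum_jX_j\psi_{\theta_j}(u),\qquad u\in\R^n.
\]
Campbell's formulas \cite{kingman} give
\begin{equation}\label{eq:second}
\EE F(u)^2=1,\qquad\EE|F(u)-F(u')|^2=\int|\psi_\theta(u)-\psi_\theta(u')|^2d\nu\lesssim|u-u'|^2,
\end{equation}
and, for $m\in\Z^Z$,
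\[
\Gamma(m)\coloneqq\EE\exp\Bigl(it\sum_zm_zF(z)\Bigr)=\exp\Bigl(-k\int\bigl(1-e^{-t^2(Am)^2/(2k)}\bigr)\,d\nu\Bigr).
\]
Since $1-e^{-s/2}\ge\min\{s,1\}/3$ for $s\ge0$, we obtain
\begin{equation}\label{eq:char}
0\le\Gamma(m)\le e^{-t^2I(m)/3},\qquad\text{where}\quad I(m)\coloneqq\int\min\{(Am)^2,\Lambda\}\,d\nu.
\end{equation}

\subsection{Moment bounds}

Without the truncation at $\Lambda$, Lemma~\ref{lem:profile} would give $I(m)\ge\|m\|_2^2/2\ge\|m\|_1/2$ for every integer vector $m$. With the truncation this can fail, because $Am$ may concentrate on few strips. The next lemma shows that it rarely fails by much.

\begin{lemma}\label{lem:count}
Let $C_2$ be sufficiently large and let $1\le s\le p\le D$. At most $e^{Cs}$ vectors $m\in\Z^Z$ satisfy $\|m\|_1\le s$ and $I(m)\le s/L$.
\end{lemma}

\begin{proof}
Call these vectors \emph{exceptional}, and put $N\coloneqq\lfloor s/L\rfloor$.

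\emph{Step 1: Large entries.} An exceptional vector has at most $N$ entries of modulus greater than $L$. There are at most $(1+D(2s+1))^N\le e^{Cs}$ choices for their positions and values. Fix one choice and one exceptional vector $\widetilde m$ realizing it. It suffices to count the differences $v=m-\widetilde m$, where $m$ is exceptional and realizes the same choice. They satisfy
\[
\|v\|_\infty\le2L,\qquad\|v\|_2^2\le4Ls,\qquad I(v)\le2I(m)+2I(\widetilde m)\le4s/L.
\]

\emph{Step 2: Splitting.} Write $Av=g_1+g_2$, where $g_1\coloneqq Av\cdot\one_{(Av)^2>\Lambda}$. Since $\|A\|^2\le3/2$,
\begin{equation}\label{eq:split}
\|g_1\|_{L^1(\nu)}\le\frac{\|Av\|_{L^2(\nu)}^2}{\sqrt\Lambda}\le\frac{6Ls}{\sqrt\Lambda},\qquad\|g_2\|_{L^2(\nu)}^2\le I(v)\le\frac{4s}L.
\end{equation}

\emph{Step 3: Sparsification.} We have $\psi(\tau)=\int\psi'(r)\varrho_0(\tau-r)\,dr$. Hence $A^*g_1$ is the restriction to $Z$ of a mixture of half-space indicators, with total variation $V\lesssim Ls/\sqrt\Lambda$. The function $g_1$ has bounded support, so some ball containing $Z$ meets all hyperplanes involved. Apply Lemma~\ref{lem:sparse} with $j=0$, for which the radius is irrelevant. As $N+1\ge s/L$, it gives a combination of at most $N$ half-space indicators whose error on $Z$ is at most
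\[
CV\Bigl(\frac sL\Bigr)^{-\frac{n+1}{2n}}\lesssim\frac{L^2s^{\frac{n-1}{2n}}}{\sqrt\Lambda}\le C_2^{-1/2}.
\]
For $C_2$ large, this error is at most $1/32$.

If $N=0$, the approximant is zero. Otherwise, round its coefficients, which are $\mathcal O(s)$, to multiples of $1/(32N)$. By the Sauer--Shelah lemma, half-spaces cut out at most $(D+1)^{n+1}$ subsets of $Z$. We conclude that there is a set $\mathcal S\subset\R^Z$, independent of $v$, with
\[
|\mathcal S|\le(CD^{n+3})^N\le e^{C's},
\]
such that $\|A^*g_1-\zeta\|_\infty\le1/16$ for some $\zeta\in\mathcal S$.

\emph{Step 4: Decoding.} We have $\Sigma v=A^*g_1+A^*g_2$, and $\Sigma^{-1}$ has norm at most $2$ on $\ell^2$ and on $\ell^\infty$. By \eqref{eq:split},
\[
v=\Sigma^{-1}\zeta+v'+v'',\qquad\|v'\|_\infty\le1/8,\qquad\|v''\|_2^2\lesssim s/L.
\]
Wherever $|v''_z|<3/8$, the entry $v_z$ is the integer nearest to $(\Sigma^{-1}\zeta)_z$. There are at most $Cs/L$ other coordinates. Their positions and values can be chosen in at most $(1+D(4L+1))^{Cs/L}\le e^{C's}$ ways. Together with $\zeta$, they determine $v$.
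\end{proof}

\begin{proposition}\label{prop:moment}
For the parameters \eqref{eq:par} and every $a\in\mathbb C^Z$,
\[
\EE\Bigl|\sum_{z\in Z}a_ze^{itF(z)}\Bigr|^p\le(Cp)^{p/2}\|a\|_2^p.
\]
\end{proposition}

\begin{proof}
Assume $\|a\|_2=1$. The sum has modulus at most $\sqrt D$, so we may assume $p\le D$. To a tuple $(z_1,\dots,z_p)\in Z^p$, associate the vector $m$ that counts the points of the first half with sign $+1$ and those of the second half with sign $-1$. Expanding the power bounds the expectation by
\[
\sum_{z_1,\dots,z_p}\Gamma(m)\prod_{j=1}^p|a_{z_j}|.
\]
In each tuple, match as many indices of the first half as possible with indices of the second half that carry the same point. If $r$ pairs are matched, the remaining $s=p-2r$ indices determine $m$, and $\|m\|_1=s$. There are $\binom{p/2}r^2r!\le2^pp^r$ possible matchings with $r$ pairs. Summing over the point of a matched pair gives the factor $\|a\|_2^2=1$. The expectation is therefore at most
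\begin{equation}\label{eq:pairs}
2^p\sum_{r=0}^{p/2}p^r\,T_{p-2r},
\end{equation}
where $T_s$ is the sum of $\Gamma(m)\prod_j|a_{z_j}|$ over the $s$-tuples with $\|m\|_1=s$, and $T_0=1$.

Let $s\ge1$. If $m$ is not exceptional, then \eqref{eq:char} and $t\ge2L$ give $\Gamma(m)\le D^{-s}$. These tuples contribute at most $D^{-s}\|a\|_1^s\le1$ to $T_s$.

A given $m$ arises from at most $W\coloneqq s!/\prod_z|m_z|!$ tuples. The multinomial theorem gives $W\prod_z|a_z|^{2|m_z|}\le1$. Hence $m$ contributes at most
\[
W\prod_z|a_z|^{|m_z|}\le\sqrt W\le p^{s/2}.
\]
By Lemma~\ref{lem:count}, $T_s\le1+e^{Cs}p^{s/2}$. Inserting this into \eqref{eq:pairs} proves the claim.
\end{proof}

\subsection{Approximation bounds}

\begin{proof}[Proof of Proposition~\ref{prop:hard}]
Take $p=2\lceil KL\rceil$, so that $2^KD\le e^p$ and $\sqrt k\lesssim K^{\frac{n-1}{2n}}L^4$. Define
\[
f(x)\coloneqq\delta\bigl(2\pi+F(Rx)\bigr),\qquad h\coloneqq h_f.
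\]
We take $c_0$ small enough that $4\pi\delta\le1$.

\emph{Step 1: Norms.} Only strips with $|b_j|\le\sqrt nR+1$ affect $f$ on $Q$, and their expected number is $\mathcal O(kR)$. Each has $RBV^2$ norm $\mathcal O(R)$, because
\[
\psi(Rw^\top x-b)=R\int\psi''(r)\,\varrho\Bigl(w^\top x-\frac{b+r}R\Bigr)\,dr.
\]
Here the neurons with offset outside $[-\sqrt n,\sqrt n]$ are affine on $Q$, with bounded coefficients. It follows that $\EE\|f\|_{RBV^2}\lesssim\delta R^2\sqrt k\lesssim c_0$. Moreover, $\EE\|h\|^2\le\EE\int_Q|f|\le(2\pi+1)\delta$ by \eqref{eq:second}. For $c_0$ small, Markov's inequality shows that each of the bounds
\begin{equation}\label{eq:ev1}
\|f\|_{RBV^2}\le1,\qquad\|h\|^2\le30(2\pi+1)\delta
\end{equation}
fails with probability at most $1/30$.

\emph{Step 2: A test function.} Let $\eta=c/t<1$, with $c$ so small that \eqref{eq:second} gives
\[
t^2\,\EE|F(u)-F(z)|^2\le1/4\qquad\text{for all }u\in z+[0,\eta]^n.
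\]
The boxes $\Omega_z\coloneqq R^{-1}(z+[0,\eta]^n)\times[0,4\pi\delta]$, $z\in Z$, are disjoint subsets of $\Omega$. Hence the functions
\[
e_z(x,y)\coloneqq|\Omega_z|^{-1/2}\,\one_{\Omega_z}(x,y)\,e^{ity/\delta}
\]
are orthonormal. They are not random. Our test function is the random unit vector
\[
G\coloneqq D^{-1/2}\sum_{z\in Z}e^{-itF(z)}e_z.
\]

\emph{Step 3: Correlation with $h$.} Since $t$ is an integer,
\[
\int_0^{4\pi\delta}h(x,y)e^{-ity/\delta}\,dy=\frac{\delta}{it}\bigl(1-e^{-itF(Rx)}\bigr)\one_{|F(Rx)|\le2\pi}.
\]
Consequently $|\langle h,G\rangle|=t^{-1}\sqrt{\eta^n\delta/(4\pi)}\,|Y|$, where $Y$ is the average of
\[
\bigl(e^{it(F(z)-F(u))}-e^{itF(z)}\bigr)\one_{|F(u)|\le2\pi}
\]
over $z\in Z$ and $u\in z+[0,\eta]^n$. By the choice of $\eta$, we have $\EE\cos(t(F(z)-F(u)))\ge7/8$. We may assume $C_2\ge\|\psi\|_\infty^2$. Then \eqref{eq:char} and $t\ge3$ give $\EE\cos(tF(z))\le e^{-t^2/3}\le1/8$. Finally, $\PP(|F(u)|>2\pi)\le(2\pi)^{-2}$. Thus
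\[
\EE\operatorname{Re}Y\ge\frac78-\frac18-\frac2{(2\pi)^2}\ge\frac12.
\]
Since $|Y|\le2$, we have $\operatorname{Re}Y\ge1/4$ with probability at least $1/7$. In that case,
\begin{equation}\label{eq:ev2}
|\langle h,G\rangle|\ge c_1\sqrt{\delta/L^{n+2}}.
\end{equation}

\emph{Step 4: Correlation with the dictionary.} For $\varphi\in\Phi$, let $a^\varphi\coloneqq(\langle\varphi,e_z\rangle)_{z\in Z}$. Then $\|a^\varphi\|_2\le1$, and the Bessel property, applied to each $e_z$, gives $\sum_{\varphi\in\Phi}\|a^\varphi\|_2^2\le2^KD\le e^p$. Since $\langle\varphi,G\rangle=D^{-1/2}\sum_za^\varphi_ze^{itF(z)}$, Proposition~\ref{prop:moment} yields
\[
\EE\sum_{\varphi\in\Phi}|\langle\varphi,G\rangle|^p\le(Cp/D)^{p/2}e^p.
\]
By Markov's inequality, for $C_1$ large, the bound
\begin{equation}\label{eq:ev3}
\sup_{\varphi\in\Phi}|\langle\varphi,G\rangle|\le C_1\sqrt{KL/D}
\end{equation}
fails with probability at most $1/30$.

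As $1/7>3/30$, some realization satisfies \eqref{eq:ev1}, \eqref{eq:ev2} and \eqref{eq:ev3}. Testing $h-\sum_i\alpha_i\varphi_i$ against $G$ gives \eqref{eq:hard}.
\end{proof}

It remains to choose $R$.

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:sparse}]
Let $R\ge2$ be minimal with $D\ge C_3MKL^{n+3}$, for a large constant $C_3$. Then $L\lesssim\log(2MK)$ and $D\lesssim MK\log^{n+3}(2MK)$. Given $\Phi$, take $h$ from Proposition~\ref{prop:hard}. The coefficients of a stable $M$-term expansion have $\ell^1$ norm at most $B\sqrt M\|h\|\lesssim\sqrt{M\delta}$. For $C_3$ large, the second term in \eqref{eq:hard} is therefore at most half of the first. The squared error is at least
\[
\frac{c_1^2\,\delta}{4L^{n+2}}\gtrsim\frac{(MK)^{-2/n}K^{-\frac{n-1}{2n}}}{\log^C(2MK)}=\frac{M^{-2/n}K^{-\gamma}}{\log^C(2MK)}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:l1}]
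The constant function $1$ belongs to $H$, so $\Var(\epsilon,K)\ge1/2$. The quantity $\Delta(R)\coloneqq c_1^2\delta/L^{n+2}$ decreases to zero as $R\to\infty$. If $\Delta(2)<4\epsilon$, then $\epsilon\gtrsim K^{-(n-1)/(2n)}$. In that case $\epsilon^{-(n-2)/4}K^{-(n+3)/8}\lesssim1$, and we are done.

Otherwise, let $R$ be maximal with $\Delta(R)\ge4\epsilon$. Then $L\lesssim\log(1/\epsilon)$, and $\Delta(R+1)<4\epsilon$ gives
\[
R^2\gtrsim\epsilon^{-1}K^{-\frac{n-1}{2n}}\log^{-C}(1/\epsilon).
\]
By \eqref{eq:hard}, every expansion within distance $\sqrt\epsilon$ of $h$ has coefficients of $\ell^1$ norm at least
\[
\frac1{C_1}\sqrt{\frac{\epsilon R^n}{KL}}\gtrsim\epsilon^{-\frac{n-2}4}K^{-\frac{n+3}8}\log^{-C'}(1/\epsilon).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:sep}]
The first statement is the construction of \cite[Theorem 4.3]{lpfl}, with rounded weights. Take $f_Q$ from Proposition~\ref{prop:local} with $\ell=1$ and $N=M$, and put $g(x,y)=M^2(f_Q(x)-y)$. The NN $\varrho(g)-\varrho(g-1)$ takes values in $[0,1]$. It equals $h_f$ outside a tube of width $\mathcal O(M^{-\gamma})$ around the graph of $f$.

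After multiplication by a constant, $\varphi_1,\dots,\varphi_{\pi(M)}$ form an $\mathcal O(\log M)$-bit dictionary, and a frame is a $1$-bit dictionary. The lower bounds in the second statement thus follow from Theorem~\ref{thm:sparse}. For the upper bound, concatenate the dictionaries from the first proof in Section~\ref{sec:upper}, with $N=1$ and $\ell=1,\frac12,\frac14,\dots$. Each has at most $(2/\ell)^C$ elements, and \eqref{eq:tube} gives the rate.

In the third statement, the coefficients have $\ell^1$ norm $\mathcal O(M^{1+\beta})$. For fixed $s>4(1+\beta)/(n-2)$ and large $M$, Theorem~\ref{thm:l1} with $K=\mathcal O(\log M)$ shows that this does not suffice for the error $\epsilon=M^{-s}$.
\end{proof}

\section{Horizon functions with Barron boundary}\label{sec:barron}

Let $\mathcal B$ be the set of real functions on $Q$ of the form
\[
f(x)=a_0+\int_{\R^n}(e^{i\xi^\top x}-1)g(\xi)\,d\xi,\qquad|a_0|\le1,\qquad\int_{\R^n}|\xi||g(\xi)|\,d\xi\le1.
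\]
This is the class of boundaries studied in \cite{cpv,pv2021}.

\begin{theorem}\label{thm:barron}
If $H$ is replaced by $\{h_f:f\in\mathcal B\}$, then Theorems~\ref{thm:sparse} and~\ref{thm:l1} hold with the respective rates
\[
M^{-1/n}K^{-\frac{n+2}{2n}}\qquad\text{and}\qquad1+\epsilon^{-\frac{n-1}2}K^{-\frac{n+2}4}.
\]
\end{theorem}

\begin{proof}
\emph{Upper bounds.} By \cite[Section 4]{pv2021}, the class $\mathcal B$ has a uniform $N^{-(n+2)/(2n)}$-net with at most $\exp(CN\log(2N))$ elements. If $f\in\mathcal B$ and $P=x_0+\ell Q\in\mathcal P_\ell$, then $u\mapsto(f(x_0+\ell u)-f(x_0))/\ell$ again belongs to $\mathcal B$. Approximate it from the net and round $f(x_0)$. This gives a family of functions of the cardinality stated in Proposition~\ref{prop:local}, for which the right side of \eqref{eq:local} is $\ell N^{-(n+2)/(2n)}$. With this bound in \eqref{eq:tube}, the two proofs in Section~\ref{sec:upper} give the stated rates.

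\emph{Lower bounds.} Replace the strips by the waves $\psi_\theta(u)=\sqrt2\cos(\xi^\top u+b)$, where $\nu$ is now the uniform probability measure for $\theta=(\xi,b)\in[-\pi,\pi]^n\times[0,2\pi]$. Put $\Lambda=C_2L^4p$. Then $\Sigma$ is the identity, and \eqref{eq:second} and \eqref{eq:char} remain valid. Only two other steps used the form of $\psi_\theta$.

The first is Step 3 of Lemma~\ref{lem:count}. Let $V=\|g_1\|_{L^1(\nu)}$ and sample $N$ signed waves from the density $|g_1|/V$. Hoeffding's inequality and a union bound over $Z$ give an approximant of $A^*g_1$ with error
\[
\mathcal O\bigl(V\sqrt{L/(N+1)}\bigr)=\mathcal O\bigl(L^2\sqrt{s/\Lambda}\bigr),
\]
which is at most $1/32$ for $C_2$ large. If $N=0$ or $V=0$, the zero approximant satisfies this bound. Rounding $V$ and the parameters of the waves to precision $D^{-C}$ gives a set $\mathcal S$ with at most $e^{C'LN}\le e^{C's}$ elements, as required.

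The second is Step 1 of Proposition~\ref{prop:hard}. Multiplying by a smooth cutoff equal to one on $Q$ shows that $x\mapsto\psi_\theta(Rx)$ lies in $CR\cdot\mathcal B$. The expected number of waves is $k$, and $\sqrt k\lesssim K^{1/2}L^4$. Hence Proposition~\ref{prop:hard} holds with $\delta=c_0R^{-1}K^{-1/2}L^{-4}$.

We choose $R$ as before. Up to logarithmic factors, the first choice is $R^n=MK$ and gives the error $(MK)^{-1/n}K^{-1/2}$. The second is $R=\epsilon^{-1}K^{-1/2}$ and gives the $\ell^1$ norm $(\epsilon R^n/K)^{1/2}$; if $\epsilon\gtrsim K^{-1/2}$, the bound $\Var\ge1/2$ suffices. These are the stated rates.
\end{proof}

\small
\begin{thebibliography}{99}

\bibitem{bach} F.~Bach. Breaking the curse of dimensionality with convex neural networks. \emph{J. Mach. Learn. Res.}, 18, 2017.

\bibitem{barron} A.~R. Barron. Universal approximation bounds for superpositions of a sigmoidal function. \emph{IEEE Trans. Inform. Theory}, 39, 1993.

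\bibitem{bgkp} H.~B\"olcskei, P.~Grohs, G.~Kutyniok, and P.~Petersen. Optimal approximation with sparsely connected deep neural networks. \emph{SIAM J. Math. Data Sci.}, 1, 2019.

\bibitem{candes2004} E.~J. Cand\`es and D.~L. Donoho. New tight frames of curvelets and optimal representations of objects with piecewise $C^2$ singularities. \emph{Comm. Pure Appl. Math.}, 57, 2004.

\bibitem{cpv} A.~Caragea, P.~Petersen, and F.~Voigtlaender. Neural network approximation and estimation of classifiers with classification boundary in a Barron class. \emph{Ann. Appl. Probab.}, 33, 2023.

\bibitem{surflets} V.~Chandrasekaran, M.~B. Wakin, D.~Baron, and R.~G. Baraniuk. Representation and compression of multidimensional piecewise functions using surflets. \emph{IEEE Trans. Inform. Theory}, 55, 2009.

\bibitem{donoho1999} D.~L. Donoho. Wedgelets: nearly minimax estimation of edges. \emph{Ann. Statist.}, 27, 1999.

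\bibitem{donoho2001} D.~L. Donoho. Sparse components of images and optimal atomic decompositions. \emph{Constr. Approx.}, 17, 2001.

\bibitem{dgw} Z.~Dvir, A.~Golovnev, and O.~Weinstein. Static data structure lower bounds imply rigidity. In \emph{STOC}, 2019.

\bibitem{epgb} D.~Elbr\"achter, D.~Perekrestenko, P.~Grohs, and H.~B\"olcskei. Deep neural network approximation theory. \emph{IEEE Trans. Inform. Theory}, 67, 2021.

\bibitem{eldan} R.~Eldan and O.~Shamir. The power of depth for feedforward neural networks. In \emph{COLT}, 2016.

\bibitem{fjls} A.~Ferber, V.~Jain, K.~Luh, and W.~Samotij. On the counting problem in inverse Littlewood--Offord theory. \emph{J. London Math. Soc.}, 103, 2021.

\bibitem{imaizumi} M.~Imaizumi and K.~Fukumizu. Advantage of deep neural networks for estimating functions with singularity on hypersurfaces. \emph{J. Mach. Learn. Res.}, 23, 2022.

\bibitem{kingman} J.~F.~C. Kingman. \emph{Poisson Processes}. Oxford University Press, 1993.

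\bibitem{ks} V.~K\r{u}rkov\'a and M.~Sanguineti. Model complexities of shallow networks representing highly varying functions. \emph{Neurocomputing}, 171, 2016.

\bibitem{ksh} V.~K\r{u}rkov\'a, P.~Savick\'y, and K.~Hlav\'a\v{c}kov\'a. Representations and rates of approximation of real-valued Boolean functions by neural networks. \emph{Neural Networks}, 11, 1998.

\bibitem{kll} G.~Kutyniok, J.~Lemvig, and W.-Q. Lim. Optimally sparse approximations of 3D functions by compactly supported shearlet frames. \emph{SIAM J. Math. Anal.}, 44, 2012.

\bibitem{bandelets} E.~Le~Pennec and S.~Mallat. Sparse geometric image representations with bandelets. \emph{IEEE Trans. Image Process.}, 14, 2005.

\bibitem{lpfl} A.~F. Lerma-Pineda, P.~Petersen, S.~Frieder, and T.~Lukasiewicz. Dimension-independent learning rates for high-dimensional classification problems. arXiv:2409.17991, 2024.

\bibitem{msx} L.~Ma, J.~W. Siegel, and J.~Xu. Uniform approximation rates and metric entropy of shallow neural networks. \emph{Res. Math. Sci.}, 9, 2022.

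\bibitem{maoxu} T.~Mao and J.~Xu. Do neural networks really beat the curse of dimensionality? A bit-complexity view. arXiv:2608.01357, 2026.

\bibitem{matousek1995} J.~Matou\v{s}ek. Tight upper bounds for the discrepancy of half-spaces. \emph{Discrete Comput. Geom.}, 13, 1995.

\bibitem{matousek1996} J.~Matou\v{s}ek. Improved upper bounds for approximation by zonotopes. \emph{Acta Math.}, 177, 1996.

\bibitem{parhi} R.~Parhi and R.~D. Nowak. Near-minimax optimal estimation with shallow ReLU neural networks. \emph{IEEE Trans. Inform. Theory}, 69, 2023.

\bibitem{pv2018} P.~Petersen and F.~Voigtlaender. Optimal approximation of piecewise smooth functions using deep ReLU neural networks. \emph{Neural Networks}, 108, 2018.

\bibitem{pv2021} P.~Petersen and F.~Voigtlaender. Optimal learning of high-dimensional classification problems using deep neural networks. arXiv:2112.12555, 2021.

\bibitem{safran} I.~Safran and O.~Shamir. Depth-width tradeoffs in approximating natural functions with neural networks. In \emph{ICML}, 2017.

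\bibitem{sss} J.~P. Schmidt, A.~Siegel, and A.~Srinivasan. Chernoff--Hoeffding bounds for applications with limited independence. \emph{SIAM J. Discrete Math.}, 8, 1995.

\bibitem{siegel} J.~W. Siegel. Optimal approximation of zonoids and uniform approximation by shallow neural networks. \emph{Constr. Approx.}, 2025. arXiv:2307.15285.

\bibitem{siegelxu} J.~W. Siegel and J.~Xu. Sharp bounds on the approximation rates, metric entropy, and $n$-widths of shallow neural networks. \emph{Found. Comput. Math.}, 24, 2024.

\end{thebibliography}
\end{document}
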